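\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,booktabs,array,float}
\usepackage[round]{natbib}
\usepackage[title]{appendix}
\usepackage{hyperref}
\newcolumntype{L}[1]{>{\raggedright\arraybackslash}p{#1}}

\newtheorem{proposition}{Proposition}
\newtheorem{condition}{Condition}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}

\newcommand{\normm}[1]{\lVert#1\rVert}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\I}{\mathbf{1}}
\newcommand{\Nor}{\mathcal{N}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\sgn}{sgn}

\title{A Short Proof of Asymptotic Normality in Irregular\\
Correlated Random Coefficient Panel Data Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
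We give a short proof of the main theorem of \citet{CJR}, the joint asymptotic normality of their
estimators of the time effects and the average partial effect (APE) when $T=p$ and the determinant of
the regressor matrix has density of order $|d|^a$ near zero, $a>-1$. The APE estimator is a weighted
mean whose weights balance polynomials in $|d|$ exactly, so the extrapolated regression curve never has
to be analysed. Moreover, given $|d|$, the unit-level coefficient estimate and its derivative in the
time effects have the same form: a bounded function plus centred noise divided by $|d|$. One
three-term identity therefore controls both the sampling error and the first-step error, and one
formula yields all three regimes. No assumption is added, and several turn out to be unnecessary.
\end{abstract}

\section{Introduction}

This paper concerns the short panel model
\begin{equation}\label{eq:model}
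Y_i=X_i\beta(X_i)+W_i\delta_0+\epsilon_i,\qquad \E[\epsilon_i\mid X_i]=0,
\end{equation}
where the regressor matrix $X_i$ is square, $\delta_0$ holds the common time effects, and the APE is
$\beta_0=\E[\beta(X_i)]$. Units for which $h_i=|\det X_i|$ is small, the stayers, are informative about
$\delta_0$. The others, the movers, are informative about their own coefficients.

\citet{CJR} estimate $\delta_0$ by a local polynomial regression on the stayers. They then estimate each
mover's coefficient, fit a polynomial in $h_i$ to the estimates near the threshold, and use it to impute
the stayers' coefficients. Their Theorem~1 gives the joint limit law, which takes three forms according
to the sign of the exponent $a$ of the density of $h_i$ at zero. Most of their proof concerns the APE. It
expands the mover average and the extrapolated curve separately, follows the error in $\hat\delta_0$
through each expansion, and reassembles the pieces regime by regime.

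Two observations remove most of this work. First, imputing and averaging is a linear operation,
$L_n[R]=n^{-1}\sum_i\hat w_iR_i$, which agrees with the full sample mean on polynomials in $h_i$ up to
the order of the fit. For a response of the form
\begin{equation}\label{eq:form}
R_i=g(h_i)+\eta_i/h_i,\qquad g\ \text{bounded},\qquad \E[\eta_i\mid h_i]=0,
\end{equation}
the error of $L_n[R]$ is then exactly the sum of an ordinary sampling error, a local approximation error
and a weighted mean of the noise.

Second, the first-step error enters through $L_n[X^{-1}W]$, and \emph{$X_i^{-1}W_i$ is itself of the form
\eqref{eq:form}}. Although this matrix need not be integrable, its conditional mean given the absolute
determinant is bounded. The principal value in the limit law is thus the ordinary mean of a bounded
function, and the expansion that handles known $\delta_0$ also handles the estimation of $\delta_0$.
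Table~\ref{tab:compare} lists the arguments that are saved.

\begin{table}[H]
\centering\small
\caption{Comparison of the two proofs}\label{tab:compare}
\begin{tabular}{@{}L{3.5cm}L{6.1cm}L{4.6cm}@{}}
\toprule
\textbf{Ingredient} & \textbf{\citet{CJR}} & \textbf{This paper}\\
\midrule
Movers and stayers & Two expansions (their Lemmas 4 and 5) & One identity, \eqref{eq:three}\\[3pt]
Error of the fitted curve & Four components and a Taylor remainder & Not needed\\[3pt]
Effect of $\hat\delta_0$ on $\hat\beta_0$ & Two cancellation arguments, each with its own variance bound
 & Identity \eqref{eq:three} again, through \eqref{eq:G}\\[3pt]
Moments and normality & One calculation per statistic; two Lyapunov checks
 & One change of variable; one Lyapunov check\\[3pt]
Dependence on $a$ & Bounds split at $a=1$; remainders checked by regime
 & No split at $a=1$; one final expansion, \eqref{eq:final}\\
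\bottomrule
\end{tabular}
\end{table}

\textbf{Literature review.} The model and the use of stayers and movers are due to \citet{GP}, who treat
$a=0$ with a trimmed mean; \citet{Chamberlain} treats the regular case $T>p$. The estimator and theorem
studied here belong to \citet{CJR}, and theirs is the only earlier proof we know. We keep three of its
ideas: the pairing of $d$ with $-d$, which exploits the symmetric trimming of \citet{GP}; the disjoint
supports of the two scores; and the analysis of $\hat\delta_0$, a standard local polynomial argument
\citep{FG}. \citet{SU} prove asymptotic normality for a different correction, fitted inside the trimmed
region, and their estimated influence function contains an analogue of $L_n[X^{-1}W]$.

That regression imputation amounts to weighting with exact balance is well known in survey sampling
\citep{DS} and programme evaluation \citep{Kline,CZ}. For local polynomials it is the reproduction
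property \citep[Proposition~1.12]{Tsybakov}. Our contribution is to combine it with the common form
\eqref{eq:form}. Beyond elementary probability, the only result we use without proof is the
Lindeberg--Feller theorem.

\textbf{Organization.} Sections~\ref{sec:model} and~\ref{sec:est} describe the model and the estimator and
derive the weights. Section~\ref{sec:theory} states the theorem, and Section~\ref{sec:concl} concludes.
Appendix~\ref{app:lemmas} proves two lemmas, from which Appendix~\ref{app:main} deduces the theorem.

\textbf{Notation.} $\E_n$ is the average over $i=1,\dots,n$, $\I[\cdot]$ an indicator, and $\normm{\cdot}$
the Euclidean or Frobenius norm. The relation $x\lesssim y$ means $x\le Cy$ for a constant $C$ free of $n$.
For a fixed integer $m\ge0$, put $\nu(u)=(1,u,\dots,u^m)'$ and $e_1=\nu(0)$.

\section{The Irregular Panel Data Model}\label{sec:model}

In \eqref{eq:model}, $Y_i\in\R^T$, and $X_i$ is $T\times p$ with $T=p$ and rows $x_{i1}',\dots,x_{iT}'$.
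The matrix $W_i$ is $T\times p(T-1)$. Its first row vanishes, and its row $j\ge2$ has $x_{ij}'$ in block
$j-1$ and zeros elsewhere. Set
\[
d_i=\det X_i,\qquad h_i=|d_i|,\qquad X_i^*=\adj X_i,\qquad W_i^*=X_i^*W_i,\qquad Y_i^*=X_i^*Y_i .
\]
Because $X_i^*X_i=d_iI$, the model implies
\begin{equation}\label{eq:adj}
Y_i^*=W_i^*\delta_0+d_i\beta(X_i)+X_i^*\epsilon_i .
\end{equation}
The theorem involves the following conditional moments, in which $\zeta_i=Y_i^*-W_i^*g_y(h_i)$:
\begin{align*}
\mathcal A(h)&=\E[W_i^{*\prime}W_i^*\mid h_i=h], & \mathcal B(h)&=\E[W_i^{*\prime}Y_i^*\mid h_i=h],\\
g_y(h)&=\mathcal A(h)^{-1}\mathcal B(h), & \Omega(h)&=\E[W_i^{*\prime}\zeta_i\zeta_i'W_i^*\mid h_i=h],\\
g_\beta(h)&=\E[\beta(X_i)\mid h_i=h], & \Sigma_\beta(h)&=\Var(\beta(X_i)\mid h_i=h),\\
g_W(d)&=\E[W_i^*\mid d_i=d], & \Sigma_v(h)&=\E[X_i^*\epsilon_i\epsilon_i'X_i^{*\prime}\mid h_i=h].
\end{align*}
The functions $g_y$ and $\Omega$ are needed only near zero.

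\section{Estimation}\label{sec:est}

Fix a kernel $K$ on $[0,1]$, a threshold $h_0$ and a bandwidth $b$, and write $t_i=h_i/h_0$ and
$u_i=(h_i-h_0)/b$. We describe the three steps of \citet{CJR}, stating the last two for an arbitrary vector
or matrix response $R_i$.

\medskip\noindent\textbf{Step 1: the time effects.} The estimator $\hat\delta_0$ is the block $\gamma_0$ of
the minimiser of
\[
\sum_{i=1}^nK(t_i)\Big\lVert Y_i^*-\sum_{j=0}^mh_i^jW_i^*\gamma_j\Big\rVert^2 .
\]

\noindent\textbf{Step 2: the fit near the threshold.} Let $\hat g_R$ minimise
$\sum_iK(u_i)\normm{R_i-P(h_i)}^2$ over polynomials $P$ of degree at most $m$.

\medskip\noindent\textbf{Step 3: the imputed mean.} Define
\[
L_n[R]=\E_n\big[R_i\I[h_i\ge h_0]+\hat g_R(h_i)\I[h_i<h_0]\big],\qquad
\hat\beta_0=L_n[X^{-1}(Y-W\hat\delta_0)].
\]

The proof shows that both Gram matrices are invertible with probability tending to one. We work on that
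event throughout; how the estimators are defined elsewhere does not affect their limit law.

\begin{proposition}\label{prop:weights}
Let $Q_n=\sum_iK(u_i)\nu(u_i)\nu(u_i)'$ and
\[
\hat\omega=Q_n^{-1}\sum_i\nu(u_i)\I[t_i<1],\qquad
\hat w_i=\I[t_i\ge1]+K(u_i)\nu(u_i)'\hat\omega .
\]
Then $L_n[R]=\E_n[\hat w_iR_i]$, and $\E_n[(\hat w_i-1)P(h_i)]=0$ for every polynomial $P$ of degree at
most $m$.
\end{proposition}

\begin{proof}
The least squares formula gives $\hat g_R(h_j)=\sum_i\{K(u_i)\nu(u_i)'Q_n^{-1}\nu(u_j)\}R_i$. Summing over
$j$ with $t_j<1$ proves the first claim. If $R_i=P(h_i)$, then $\hat g_R=P$ and $L_n[R]=\E_nP(h_i)$, which
proves the second.
\end{proof}

In particular $L_n$ is linear, so
\begin{equation}\label{eq:linear}
\hat\beta_0=L_n[X^{-1}(Y-W\delta_0)]-L_n[X^{-1}W]\,(\hat\delta_0-\delta_0).
\end{equation}

\section{Asymptotic Theory}\label{sec:theory}

The hypotheses are Conditions 2--4 of \citet{CJR}.

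\begin{condition}\label{c:reg}
The pairs $(Y_i,X_i)$ are i.i.d. Both $X_i$ and $\beta(X_i)$ are bounded, and
$\E[\normm{\epsilon_i}^{2+\lambda}\mid X_i]$ is bounded for some $\lambda>0$. The functions $\Sigma_v$ and
$\Sigma_\beta$ are continuous at zero.
\end{condition}

\begin{condition}\label{c:smooth}
There are $a>-1$, $\alpha>0$ and $\bar h>0$ such that $d_i$ has density $|d|^aq_D(d)$ with
$q_D(0)=\alpha/2$, the functions $q_D,g_W$ are $C^1$ on $[-\bar h,\bar h]$, the functions
$\mathcal A,\mathcal B,\Omega,g_\beta$ are $C^{m+1}$ on $[0,\bar h]$, and $\mathcal A(0)$ is invertible.
\end{condition}

\begin{condition}\label{c:kernel}
The kernel $K$ is a probability density that is $C^1$ on $[0,1]$ and zero elsewhere. For a constant $c>0$,
$b=ch_0$. Finally, $nh_0^{1+a}\to\infty$, $nh_0^{1-a}\to\infty$ and $nh_0^{a+2m+3}\to0$.
\end{condition}

The limit law is expressed through the constants
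\begin{align*}
\mathcal S_m&=\alpha\int_0^1\nu(u)\nu(u)'K(u)u^a\,du, &
\mathcal T_m&=\alpha\int_0^1\nu(u)\nu(u)'K(u)^2u^a\,du,\\
\mathcal Q_m&=\alpha\int_0^1\nu(u)\nu(u)'K(u)(1+cu)^a\,du, &
\tau_m&=\alpha\int_0^1\nu\big(\tfrac{t-1}{c}\big)t^a\,dt .
\end{align*}
The entries of $\tau_m$ are $\alpha(-1/c)^jB(j+1,a+1)$, $j=0,\dots,m$, with $B$ the Beta function. The
matrices $\mathcal S_m$ and $\mathcal Q_m$ are positive definite, as no nonzero polynomial vanishes almost
everywhere on $\{K>0\}$. Put
\begin{gather*}
\omega_m=\mathcal Q_m^{-1}\tau_m,\qquad a_+(u)=c^{-1}K(u)\nu(u)'\omega_m,\qquad
\phi_1=e_1'\mathcal S_m^{-1}\mathcal T_m\mathcal S_m^{-1}e_1,\\
\Lambda_0=\mathcal A(0)^{-1}\Omega(0)\mathcal A(0)^{-1},\qquad
\Xi_0=\lim_{h\downarrow0}\E\big[d_i^{-1}W_i^*\I[h_i\ge h]\big].
\end{gather*}
For $a<1$, put $\Upsilon_0=\alpha\varphi_0\Sigma_v(0)$, where
\[
\varphi_0=\int_1^\infty t^{a-2}\Big(1+a_+\big(\tfrac{t-1}{c}\big)\Big)^2dt
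=c\int_0^1(1+cu)^{a-2}(1+a_+(u))^2du+\frac{(1+c)^{a-1}}{1-a}.
\]
The second form comes from setting $t=1+cu$ on $[1,1+c]$ and noting that the $a_+$ term vanishes for
$t>1+c$. It shows that $0<\varphi_0<\infty$.

\begin{theorem}[Chen, Jin and Ren]\label{thm:main}
Under Conditions~\ref{c:reg}--\ref{c:kernel}, the limit $\Xi_0$ exists and is finite, and the following hold.
\begin{enumerate}
\item[(i)] If $a>0$, then, with $\mathcal Z\sim\Nor(0,\phi_1\Lambda_0)$,
\[
\sqrt{nh_0^{1+a}}\begin{pmatrix}\hat\delta_0-\delta_0\\ \hat\beta_0-\beta_0\end{pmatrix}
\to_d\begin{pmatrix}I\\-\Xi_0\end{pmatrix}\mathcal Z .
\]
In particular, the marginal limits are $\Nor(0,\phi_1\Lambda_0)$ and $\Nor(0,\phi_1\Xi_0\Lambda_0\Xi_0')$.
\item[(ii)] If $a=0$, then
\[
\sqrt{nh_0}\begin{pmatrix}\hat\delta_0-\delta_0\\ \hat\beta_0-\beta_0\end{pmatrix}
\to_d\Nor\left(0,\begin{pmatrix}\phi_1\Lambda_0&-\phi_1\Lambda_0\Xi_0'\\
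-\phi_1\Xi_0\Lambda_0&\phi_1\Xi_0\Lambda_0\Xi_0'+\Upsilon_0\end{pmatrix}\right).
\]
\item[(iii)] If $-1<a<0$, then
\[
\begin{pmatrix}\sqrt{nh_0^{1+a}}\,(\hat\delta_0-\delta_0)\\[2pt]
\sqrt{nh_0^{1-a}}\,(\hat\beta_0-\beta_0)\end{pmatrix}
\to_d\Nor\left(0,\begin{pmatrix}\phi_1\Lambda_0&0\\0&\Upsilon_0\end{pmatrix}\right).
\]
\end{enumerate}
\end{theorem}

\begin{remark}\label{rem:weaker}
The proof uses less than is assumed. It is enough that $g_\beta$ be $C^m$, that $\Omega$ be continuous at
zero, and that $K$ be a bounded density on $[0,1]$. Continuity of $\Sigma_\beta$ is not used, nor is the
homoskedasticity that \citet{CJR} include in their model. The requirement $nh_0^{1-a}\to\infty$ is not used
either; its only role is to make the second normalisation in (iii) diverge.
\end{remark}

\section{Conclusion}\label{sec:concl}

Once the imputation estimator is written as a balanced weighted mean, its limit theory reduces to a single
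expansion for responses of the form \eqref{eq:form}. Applied to $X_i^{-1}(Y_i-W_i\delta_0)$, the expansion
gives the movers' noise, which survives when $a\le0$. Applied to $X_i^{-1}W_i$, it gives the first-step
contribution, which survives when $a\ge0$. The three regimes record which of the two are present.

\begin{appendices}

\section{Lemmas}\label{app:lemmas}

Conditions~\ref{c:reg}--\ref{c:kernel} are in force from now on. Let
\[
N=nh_0^{1+a},\qquad r_n=\sqrt{nh_0^{1+|a|}},\qquad \mu(dt)=\alpha t^a\,dt\ \text{ on }(0,\infty).
\]
In every regime, the theorem scales $\hat\delta_0-\delta_0$ by $\sqrt N$ and $\hat\beta_0-\beta_0$ by $r_n$.
Condition~\ref{c:kernel} gives $N\to\infty$ and $\sqrt Nh_0^{m+1}\to0$, hence $h_0\to0$.

The variables $h_i$, $X_i^*$ and $W_i^*$ are bounded. On $(0,\bar h]$, $h_i$ has density $h^aq(h)$, where
$q(h)=q_D(h)+q_D(-h)$ is continuous and $q(0)=\alpha$. Shrink $\bar h$ so that $\bar h\le1$ and, on
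$[0,\bar h]$, $q\ge\alpha/2$ and $\mathcal A$ is invertible. Take $n$ so large that $(1+c)h_0\le\bar h$. Then
$\Pr(t_i\le1+c)\lesssim h_0^{1+a}$, and Markov's inequality gives
\begin{equation}\label{eq:count}
\#\{i:t_i\le1+c\}=O_p(N).
\end{equation}

Call a random vector $\xi_i$ a \emph{noise} if it is a fixed function of $(Y_i,X_i)$ such that
$\E[\xi_i\mid h_i]=0$ and $\E[\normm{\xi_i}^{2+\lambda}\mid h_i]$ is bounded. For a real function $\kappa$,
write $\G_n(\kappa,\xi)=N^{-1/2}\sum_i\kappa(t_i)\xi_i$. The two functions that appear in the limit are
\[
\kappa_1(t)=e_1'\mathcal S_m^{-1}\nu(t)K(t),\qquad
\kappa_2(t)=t^{-1}\Big(1+a_+\big(\tfrac{t-1}{c}\big)\Big)\I[t\ge1].
\]
By definition, $\int\kappa_1^2\,d\mu=\phi_1$ and, for $a<1$, $\int\kappa_2^2\,d\mu=\alpha\varphi_0$.

\begin{lemma}[Lindeberg--Feller; \citealp{vdV}, Proposition 2.27]\label{lem:clt}
For each $n$, let $U_{n1},\dots,U_{nn}$ be independent, centred, square integrable random vectors. If
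$\sum_i\Var(U_{ni})\to V$ and $\sum_i\E\big[\normm{U_{ni}}^2\I[\normm{U_{ni}}>\varepsilon]\big]\to0$ for all
$\varepsilon>0$, then $\sum_iU_{ni}\to_d\Nor(0,V)$. The second hypothesis holds whenever
$\sum_i\E\normm{U_{ni}}^{2+\lambda}\to0$.
\end{lemma}

\begin{lemma}[Local sums]\label{lem:local}
Let $\kappa$ be bounded and measurable.
\begin{enumerate}
\item[(a)] If $\kappa$ has bounded support, and $\xi_i$ is a bounded function of $X_i$ with
$\E[\xi_i\mid h_i=h]\to M$ as $h\downarrow0$, then $N^{-1}\sum_i\kappa(t_i)\xi_i\to_pM\int\kappa\,d\mu$.
\item[(b)] Suppose that $\kappa$ has bounded support, or that $a\le0$ and $|\kappa(t)|\lesssim1/t$. If
$\xi_i$ is a noise, then $\G_n(\kappa,\xi)=O_p(1)$.
\item[(c)] If in (b) also $\Var(\xi_i\mid h_i=h)\to V$ as $h\downarrow0$, then
$\G_n(\kappa,\xi)\to_d\Nor(0,V\int\kappa^2d\mu)$. Two such sums, $\G_n(\kappa,\xi)$ and
$\G_n(\tilde\kappa,\tilde\xi)$, converge jointly to independent limits if $\kappa(t_i)\tilde\kappa(t_i)=0$
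almost surely.
\end{enumerate}
\end{lemma}

\begin{lemma}[The imputed mean]\label{lem:mean}
Let $R_i=g(h_i)+\eta_i/h_i$, with $g$ bounded and $\eta_i$ a noise. Suppose that
$\normm{g(h)-P(h)}\lesssim h^k$ on $(0,\bar h]$ for some $k\ge0$ and some polynomial $P$ of degree at most
$m$. Then
\[
r_n\big(L_n[R]-\E g(h_i)\big)=\I[a\le0]\,\G_n(\kappa_2,\eta)+O_p\big(\sqrt Nh_0^{k+1}\big)+o_p(1).
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:local}]
Let $\kappa$ be as in (b). Take $\chi=\kappa^2$ or, if the support is bounded, $\chi=\kappa$. For any bounded
function $\gamma$ with a limit $\gamma(0^+)$, the substitution $h=h_0t$ gives
\begin{equation}\label{eq:zoom}
\frac nN\,\E[\chi(t_i)\gamma(h_i)]
=\int_0^{\bar h/h_0}\chi(t)\gamma(h_0t)q(h_0t)t^a\,dt+o(1)\ \longrightarrow\ \gamma(0^+)\int\chi\,d\mu .
\end{equation}
The $o(1)$ is the contribution of $\{h_i>\bar h\}$. It is eventually zero when the support is bounded, and
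otherwise it is $O(h_0^{-1-a}h_0^2)$ with $a\le0$. The limit follows by dominated convergence, since
$\int|\chi|\,d\mu<\infty$.

By \eqref{eq:zoom}, the mean in (a) and the variance in (c) have the stated limits, and
$n\E\kappa(t_i)^2\lesssim N$. This last bound shows that the variance in (a) is $O(1/N)$ and that the second
moment in (b) is $O(1)$, which proves (a) and (b). As $\kappa$ is bounded, it also gives
\[
\sum_i\E\normm{N^{-1/2}\kappa(t_i)\xi_i}^{2+\lambda}\lesssim N^{-1-\lambda/2}\,n\E\kappa(t_i)^2
\lesssim N^{-\lambda/2}\to0,
\]
so Lemma~\ref{lem:clt} applies in (c). It applies equally to two stacked sums, whose cross-covariance is zero
when $\kappa(t_i)\tilde\kappa(t_i)=0$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:mean}]
\textbf{Step 1 (Weights).} We have $u_i=(t_i-1)/c$. Lemma~\ref{lem:local}(a) with $\xi_i=1$, applied entry by
entry, gives $Q_n/N\to_pc\mathcal Q_m$ and $N^{-1}\sum_i\nu(u_i)\I[t_i<1]\to_p\tau_m$. Hence
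$\hat\omega\to_p\omega_m/c$ and $\max_i|\hat w_i|=O_p(1)$.

\medskip\noindent\textbf{Step 2 (Decomposition).} By Proposition~\ref{prop:weights},
\begin{equation}\label{eq:three}
L_n[R]-\E g(h_i)=(\E_n-\E)g(h_i)+\E_n\big[(\hat w_i-1)(g-P)(h_i)\big]+\E_n[\hat w_i\eta_i/h_i].
\end{equation}
Multiply by $r_n$, and note that $r_nh_0^a=\min(1,h_0^a)\sqrt N$. The first term becomes
$O_p(r_n/\sqrt n)=o_p(1)$, because $g$ is bounded. In the second, $\hat w_i=1$ for $t_i>1+c$, and
$\normm{(g-P)(h_i)}\lesssim h_0^k$ for $t_i\le1+c$. By \eqref{eq:count}, this term becomes
$O_p(r_nh_0^{1+a+k})=O_p(\sqrt Nh_0^{k+1})$.

\medskip\noindent\textbf{Step 3 (Noise).} The third term becomes
\[
\min(1,h_0^a)\,N^{-1/2}\sum_i\frac{\hat w_i}{t_i}\,\eta_i=\min(1,h_0^a)\,\G_n(\kappa_2,\eta)+o_p(1).
\]
Indeed, $\hat w_i/t_i-\kappa_2(t_i)=(\hat\omega-\omega_m/c)'\nu(u_i)K(u_i)/t_i$. The first factor is $o_p(1)$
and does not depend on $i$. Each entry of $\nu(u_i)K(u_i)/t_i$ is a fixed bounded function of $t_i$ supported
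in $[1,1+c]$, to which Lemma~\ref{lem:local}(b) applies. This finishes the case $a\le0$. If $a>0$, then
$\E[1/h_i]<\infty$, and $\kappa_2(t)^2\lesssim1/t$ gives
\[
\E\normm{h_0^a\,\G_n(\kappa_2,\eta)}^2\lesssim h_0^{a-1}\E[1/t_i]=h_0^a\,\E[1/h_i]\to0.\qedhere
\]
\end{proof}

\section{Proof of the main theorem}\label{app:main}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\textbf{Step 1 (The time effects).} The function $g_y$ is $C^{m+1}$ on $[0,\bar h]$. By \eqref{eq:adj},
$\mathcal B(h)=\mathcal A(h)\delta_0+O(h)$, so $g_y(0)=\delta_0$. Put
$\xi_i=W_i^{*\prime}\zeta_i$ if $h_i\le\bar h$, and $\xi_i=0$ otherwise. This is a noise: on
$\{h_i\le\bar h\}$ its conditional mean is $\mathcal B-\mathcal Ag_y=0$, and $\zeta_i-X_i^*\epsilon_i$ is
bounded by \eqref{eq:adj}. Its conditional variance tends to $\Omega(0)$.

Let $P_y$ be the Taylor polynomial of $g_y$ of order $m$ at zero. The estimator $\hat\delta_0$ is the leading
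block of coefficients in the weighted regression of $Y_i^*$ on $\nu(t_i)'\otimes W_i^*$. Subtracting
$W_i^*P_y(h_i)$ from the response lowers that block by $P_y(0)=\delta_0$. Therefore
\[
\sqrt N(\hat\delta_0-\delta_0)=(e_1'\otimes I)\,S_n^{-1}\,N^{-1/2}\sum_iK(t_i)\,\nu(t_i)\otimes
\big\{\xi_i+W_i^{*\prime}W_i^*(g_y-P_y)(h_i)\big\},
\]
where, by Lemma~\ref{lem:local}(a),
\[
S_n=N^{-1}\sum_iK(t_i)\,\nu(t_i)\nu(t_i)'\otimes W_i^{*\prime}W_i^*\ \to_p\ \mathcal S_m\otimes\mathcal A(0).
\]
By \eqref{eq:count}, the Taylor remainders contribute $O_p(\sqrt Nh_0^{m+1})=o_p(1)$. The normalised sum
involving $\xi_i$ is $O_p(1)$ by Lemma~\ref{lem:local}(b), so $S_n$ can be replaced by its invertible limit:
\begin{equation}\label{eq:delta}
\sqrt N(\hat\delta_0-\delta_0)=\mathcal A(0)^{-1}\G_n(\kappa_1,\xi)+o_p(1)=O_p(1).
\end{equation}

\noindent\textbf{Step 2 (The first response).} Almost surely $d_i\ne0$, and
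$X_i^{-1}(Y_i-W_i\delta_0)=g_\beta(h_i)+\eta_i/h_i$ with
\[
\eta_i=\sgn(d_i)X_i^*\epsilon_i+h_i\{\beta(X_i)-g_\beta(h_i)\}.
\]
By Condition~\ref{c:reg} and $\E[\epsilon_i\mid X_i]=0$, this is a noise with conditional variance
$\Sigma_v(h)+O(h^2)\to\Sigma_v(0)$. Taylor's theorem allows $k=m$ in Lemma~\ref{lem:mean}, and
$\E g_\beta(h_i)=\beta_0$. Since $\sqrt Nh_0^{m+1}\to0$,
\begin{equation}\label{eq:first}
r_n\big(L_n[X^{-1}(Y-W\delta_0)]-\beta_0\big)=\I[a\le0]\,\G_n(\kappa_2,\eta)+o_p(1).
\end{equation}

\noindent\textbf{Step 3 (The second response).} Define $G(h)=h^{-1}\E[\sgn(d_i)W_i^*\mid h_i=h]$. Then
\[
X_i^{-1}W_i=G(h_i)+\tilde\eta_i/h_i,\qquad
\tilde\eta_i=\sgn(d_i)W_i^*-\E[\sgn(d_i)W_i^*\mid h_i],
\]
and each column of $\tilde\eta_i$ is a bounded noise. Given $h_i=h\in(0,\bar h]$, the determinant equals
$\pm h$ with probabilities $q_D(\pm h)/q(h)$, so
\begin{equation}\label{eq:G}
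G(h)=\frac{g_W(h)q_D(h)-g_W(-h)q_D(-h)}{h\,q(h)}.
\end{equation}
This is bounded, because $g_Wq_D$ is Lipschitz and $q\ge\alpha/2$. For $h>\bar h$ we have
$\normm{G(h)}\lesssim1/\bar h$. Thus $G$ is bounded, and
$\E[d_i^{-1}W_i^*\I[h_i\ge h]]=\E[G(h_i)\I[h_i\ge h]]\to\E G(h_i)$ as $h\downarrow0$. So $\Xi_0$ exists and
equals $\E G(h_i)$. Apply Lemma~\ref{lem:mean} to each column with $P=0$ and $k=0$, and bound its leading term
by Lemma~\ref{lem:local}(b):
\begin{equation}\label{eq:second}
r_n\big(L_n[X^{-1}W]-\Xi_0\big)=O_p\big(1+\sqrt Nh_0\big)=o_p\big(\sqrt N\big).
\end{equation}

\noindent\textbf{Step 4 (Conclusion).} Insert \eqref{eq:first} and \eqref{eq:second} in \eqref{eq:linear}.
Since $\sqrt N(\hat\delta_0-\delta_0)=O_p(1)$ and $r_n/\sqrt N\to\I[a\ge0]$,
\begin{equation}\label{eq:final}
r_n(\hat\beta_0-\beta_0)=\I[a\le0]\,\G_n(\kappa_2,\eta)-\I[a\ge0]\,\Xi_0\sqrt N(\hat\delta_0-\delta_0)+o_p(1).
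\end{equation}
By \eqref{eq:delta} and Lemma~\ref{lem:local}(c),
$\sqrt N(\hat\delta_0-\delta_0)\to_d\mathcal Z\sim\Nor(0,\phi_1\Lambda_0)$. The product
$\kappa_1(t_i)\kappa_2(t_i)$ vanishes outside the null event $\{h_i=h_0\}$. For $a\le0$, the same lemma
therefore gives, jointly, $\G_n(\kappa_2,\eta)\to_d\mathcal V\sim\Nor(0,\Upsilon_0)$ with $\mathcal V$
independent of $\mathcal Z$. Set $\mathcal V=0$ for $a>0$. By Slutsky's lemma,
\[
\Big(\sqrt N(\hat\delta_0-\delta_0),\ r_n(\hat\beta_0-\beta_0)\Big)\ \to_d\
\big(\mathcal Z,\ \mathcal V-\I[a\ge0]\,\Xi_0\mathcal Z\big).
\]
This is statement (i) for $a>0$, statement (ii) for $a=0$, and statement (iii) for $a<0$.
\end{proof}

\end{appendices}

\begin{thebibliography}{99}

\bibitem[Chamberlain(1992)]{Chamberlain}
Chamberlain, G. (1992). Efficiency bounds for semiparametric regression.
\emph{Econometrica} 60(3), 567--596.

\bibitem[Chattopadhyay and Zubizarreta(2023)]{CZ}
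Chattopadhyay, A. and J.~R. Zubizarreta (2023). On the implied weights of linear regression for causal
inference. \emph{Biometrika} 110(3), 615--629.

\bibitem[Chen, Jin and Ren(2026)]{CJR}
Chen, Y., H. Jin, and Y. Ren (2026). Local polynomial estimation in irregular correlated random coefficient
panel data models. arXiv:2610.32846.

\bibitem[Deville and S\"arndal(1992)]{DS}
Deville, J.-C. and C.-E. S\"arndal (1992). Calibration estimators in survey sampling.
\emph{Journal of the American Statistical Association} 87(418), 376--382.

\bibitem[Fan and Gijbels(1996)]{FG}
Fan, J. and I. Gijbels (1996). \emph{Local Polynomial Modelling and Its Applications}. Chapman and Hall.

\bibitem[Graham and Powell(2012)]{GP}
Graham, B.~S. and J.~L. Powell (2012). Identification and estimation of average partial effects in
``irregular'' correlated random coefficient panel data models. \emph{Econometrica} 80(5), 2105--2152.

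\bibitem[Kline(2011)]{Kline}
Kline, P. (2011). Oaxaca--Blinder as a reweighting estimator.
\emph{American Economic Review} 101(3), 532--537.

\bibitem[Sasaki and Ura(2026)]{SU}
Sasaki, Y. and T. Ura (2026). Slow movers in panel data. \emph{Econometric Theory}, 1--43. arXiv:2110.12041.

\bibitem[Tsybakov(2009)]{Tsybakov}
Tsybakov, A.~B. (2009). \emph{Introduction to Nonparametric Estimation}. Springer.

\bibitem[van der Vaart(2000)]{vdV}
van der Vaart, A.~W. (2000). \emph{Asymptotic Statistics}. Cambridge University Press.

\end{thebibliography}

\end{document}
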